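# When can all moments be estimated from a large sample?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error of the first $k$ sample moments is measured in the Mahalanobis norm, which does not depend on the origin or the unit of measurement. For a population that has finite moments and is not purely atomic, it is proved that this error tends to zero uniformly in $k$ if and only if the population is *not* determined by its moments. For every population with finite moments and infinite support, necessary and sufficient conditions on $k=k_n$ are found, both for consistency of the sample moments and for the existence of a locally uniformly consistent estimator. For normal and exponential populations these conditions are $k_n=o(n^2/\log n)$ and $k_n=o(n^2)$, respectively.

*MSC:* primary 62G20; secondary 44A60, 42C05

*Keywords:* Sample moments; Consistency; Moment problem; Christoffel function; Carleman's sum

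## 1. Introduction

Let $X,X_1,X_2,\ldots$ be independent with a common distribution $F$ on the line. Throughout, $F$ has infinite support and finite moments of all orders. Put

$$\alpha_j=EX^j,\qquad a_{n,j}=\frac1n\sum_{i=1}^nX_i^j,\qquad V_k=(\alpha_{i+j}-\alpha_i\alpha_j)_{i,j=1}^k .$$

Kagan and Nagaev (2001) asked how fast $k$ may grow if $\max_{j\le k}|a_{n,j}-\alpha_j|$ is to vanish in probability. Under Bernstein's condition $|\alpha_j|\le j!H^j$ they obtained the order $\log n/(2\log\log n)$, which is sharp for the exponential law. They also noticed that $k$ may be infinite when $F$ lives on $(0,b)$ with $b<1$.

The last remark shows that the count depends on the unit of measurement, since any bounded positive variable can be rescaled into such an interval. The dependence disappears if the errors are standardized by the covariance matrix $V_k$. Set

$$\|v\|_k=(v^{\mathsf T}V_k^{-1}v)^{1/2},\qquad \Delta_{n,k}=\|(a_{n,j}-\alpha_j)_{j\le k}\|_k .$$

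Equivalently,

$$\Delta_{n,k}=\sup_{1\le\deg p\le k}\frac{|n^{-1}\sum_{i\le n}p(X_i)-Ep(X)|}{\sqrt{\operatorname{var}p(X)}} . \tag{1}$$

Thus $\Delta_{n,k}\to0$ means that all polynomials of degree at most $k$ have their means estimated simultaneously, each with an error negligible against its standard deviation. This is a different requirement from small absolute errors, and it is invariant under affine changes of $X$. How many moments can be estimated in this sense?

Since $E\Delta_{n,k}^2=k/n$ for every $F$, the condition $k=o(n)$ is always sufficient, and one might expect it to be the whole answer. It is not. Recall that $F$ is *determinate* if no other distribution on the line has the same moments, and *indeterminate* otherwise. We prove in Section 2 that, if $F$ is not purely atomic,

$$\sup_{k\ge1}\Delta_{n,k}\to0\ \text{ a.s.}\quad\Longleftrightarrow\quad F\text{ is indeterminate}. \tag{2}$$

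The whole sequence of moments can be estimated exactly when it fails to identify the population.

We then find how many moments can be estimated in general, and whether other estimators do better than the sample moments. To exclude estimators that simply guess $F$, let $\mathcal N(F)$ be the set of distributions $G$ with $1/2\le dG/dF\le2$. Write $\alpha(G)$ for the vector of the first $k_n$ moments of $G$. We say that $k_n$ moments are *estimable near $F$* if some estimators $\hat\alpha_n$ satisfy

$$\sup_{G\in\mathcal N(F)}P_G\{\|\hat\alpha_n-\alpha(G)\|_{k_n}>\varepsilon\}\to0\quad\text{for all }\varepsilon>0 . \tag{3}$$

Computing $V_k$ under $G$ instead of $F$ changes the norm by a factor of at most $\sqrt2$.

Theorem 2 answers both questions for every $F$. For symmetric densities with regular tails, and for the squares of such variables, Theorem 3 makes the answers explicit. Some cases are as follows.

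| Population | $\Delta_{n,k_n}\to0$ in probability iff | Estimable near $F$ iff |
|---|---|---|
| Bounded, with an absolutely continuous component | $k_n=o(n)$ | $k_n=o(n)$ |
| Density $\propto e^{-\lvert x\rvert^\beta}$, $\beta>1$ | $k_n^{\beta-1}=o(n^\beta/\log n)$ | $k_n^{\beta-1}=o(n^\beta)$ |
| Normal, exponential, gamma | $k_n=o(n^2/\log n)$ | $k_n=o(n^2)$ |
| Laplace, logistic | $\log k_n=o(n/\log n)$ | $\log k_n=o(n)$ |
| Lognormal; density $\propto e^{-\lvert x\rvert^\beta}$, $0<\beta<1$ | always | always |

In the three middle rows the sample moments are not optimal. The optimal order is reached by discarding the outlying observations.

There is a parallel with the empirical characteristic function. Csörgő and Totik (1983) showed that it is uniformly consistent on $[-T_n,T_n]$ when $\log T_n=o(n)$, and in general on no longer intervals. Kagan and Nagaev contrasted this with their logarithmic count. After standardization the two limits agree. If $F$ satisfies Bernstein's condition and has an absolutely continuous component, then (3) forces $\log k_n=o(n)$, and for the Laplace law this condition is also sufficient.

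The statistic $n\Delta_{n,k}^2$ is that of Neyman's (1937) smooth test, built on the orthonormal polynomials of $F$. Such quadratic forms have been studied for dimensions that grow more slowly than $n$ (see, e.g., Hjort et al., 2009). We know of no earlier consistency criterion for (1) that covers $k_n$ of larger order than $n$. The closest relative of (2) is deterministic: Berg et al. (2002) proved that $F$ is indeterminate exactly when the smallest eigenvalues of its Hankel matrices stay away from zero.

Our main tool is the Christoffel function (see Simon, 2008). For exponential weights, sharp pointwise bounds on it are known (Levin and Lubinsky, 2001). We use cruder bounds that treat light and heavy tails together. Partial sums of Carleman's series, which appear in Theorem 3, were used by Klebanov and Mkrtchyan to bound the distance between laws with common moments (see Lin, 2017). Koehler and Wu (2025) give a quantitative form of Carleman's theorem for polynomial approximation.

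## 2. Results

Let $p_0=1,p_1,p_2,\ldots$ be the orthonormal polynomials of $F$, with positive leading coefficients. Put

$$K_k(x,y)=\sum_{j=0}^kp_j(x)p_j(y),\qquad K_k(z)=\sum_{j=0}^k|p_j(z)|^2,\quad z\in\mathbb C .$$

The Christoffel function is $1/K_k$.

**Theorem 1.** (a) *If $F$ is indeterminate, then $\sup_k\Delta_{n,k}=o(n^{-1/2+\delta})$ almost surely, for every $\delta>0$.*

(b) *If $F$ is determinate and not purely atomic, then almost surely $\sup_k\Delta_{n,k}=\infty$ for all large $n$. Moreover, for some sequence $k_n$, the first $k_n$ moments are not estimable near $F$.*

The exponent $1/2$ cannot be improved, even for $k=1$. The restriction in (b) cannot be dropped. For the Poisson law, $K_\infty(x)\le1/F\{x\}$ gives $EK_\infty(X)^s<\infty$ for all $s<1$, and this is all that the proof of (a) needs.

**Theorem 2.** *Let $k_n$ be any sequence of positive integers.*

(a) *$\Delta_{n,k_n}\to0$ in probability if and only if*

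$$E\min\{K_{k_n}(X),n^2\}=o(n). \tag{4}$$

*In that case the sample moments satisfy (3).*

(b) *The first $k_n$ moments are estimable near $F$ if and only if*

$$E\min\{K_{k_n}(X),n\}=o(n), \tag{5}$$

*that is, $K_{k_n}(X)/n\to0$ in probability. In that case (3) holds for the moments of the subsample $\{X_i:K_{k_n}(X_i)\le n\}$.*

To make these conditions explicit, introduce Carleman's sum

$$C_k=\sum_{j=1}^k\alpha_{2j}^{-1/(2j)} .$$

Write $F\in\mathcal L$ if $F$ has an even density $f=e^{-Q}$, where $Q$ is locally integrable and, for large $x$, is continuously differentiable with $xQ'(x)$ nondecreasing. The tail condition is that of Lin (1997). For $F\in\mathcal L$ define $R_n$ by $P\{|X|>R_n\}=1/n$.

**Theorem 3.** (a) *If $F$ has a nonzero absolutely continuous component and $k_n$ moments are estimable near $F$, then $C_{k_n}=o(n)$.*

(b) *Let $F\in\mathcal L$. Then $k_n$ moments are estimable near $F$ if and only if*

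$$C_{k_n}=o(n),$$

*and $\Delta_{n,k_n}\to0$ in probability if and only if*

$$R_nC_{k_n}=o(n).$$

(c) *If $X=Z^2$ and the law of $Z$ is in $\mathcal L$, then both criteria in (b) hold for $X$, with $C_k$ and $R_n$ computed from $Z$.*

In $\mathcal L$, therefore, the sample moments lose against the best estimator exactly the factor $R_n$, the size of the largest observation.

The table follows at once. Bounded support gives $C_k\ge ck$. For a density proportional to $e^{-|x|^\beta}$ one has $\alpha_{2j}^{1/(2j)}\asymp j^{1/\beta}$ and $R_n\asymp(\log n)^{1/\beta}$. The logistic law has the same orders as $\beta=1$. A gamma variable is the square of a variable in $\mathcal L$ with the same orders as $\beta=2$. The laws in the last row are classical indeterminate ones. Finally, Bernstein's condition gives $C_k\ge(\log k)/(2H)$, which yields the bound $\log k_n=o(n)$ stated in Section 1.

We turn to the proofs. Let $\|\cdot\|$ be the norm of $L^2(F)$ and $\mathcal P_k$ the space of polynomials of degree at most $k$. Write the leading coefficient of $p_j$ as $(b_1\cdots b_j)^{-1}$. We use the extremal property and the Christoffel–Darboux formula (Simon, 2008, Theorems 9.2 and 3.2):

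$$1/K_k(z)=\min\{\|p\|^2:p\in\mathcal P_k,\ p(z)=1\}, \tag{6}$$

$$(y-x)K_{j-1}(x,y)=b_j\{p_j(y)p_{j-1}(x)-p_{j-1}(y)p_j(x)\}. \tag{7}$$

For real $z$ the minimum in (6) is attained at $K_k(\cdot,z)/K_k(z)$. Also, (6) implies $F\{x\}\le1/K_k(x)$.

Put $Y(x)=(p_1(x),\ldots,p_k(x))$. The affine map that sends $(x,\ldots,x^k)$ to $Y(x)$ turns the distance $\|\cdot\|_k$ into the Euclidean distance $|\cdot|$. So estimating $\alpha(G)$ amounts to estimating $\theta(G)=\int Y\,dG$, and

$$\Delta_{n,k}=\Big|\frac1n\sum_{i=1}^nY(X_i)\Big|,\qquad |Y|^2=K_k-1,\qquad \Big|\int Yg\,dF\Big|\le\|g\| . \tag{8}$$

The last relation is Bessel's inequality. The next three lemmas hold for every $F$.

**Lemma 1.** *For $R>0$,*

$$\int K_k(x)\frac{R^2}{x^2+R^2}\,dF(x)\le1+\log K_k(iR).$$

**Proof.** Let $H_z$ be the space of complex polynomials in $\mathcal P_k$ that vanish at $z$. Let $\Gamma(z)$ be the Gram determinant of its basis $(x-z)x^j$, $0\le j<k$. Adjoining the constant $1$ gives a basis of $\mathcal P_k$ with the same Gram determinant $\Gamma$ as $1,x,\ldots,x^k$. By (6), the squared distance from $1$ to $H_z$ is $1/K_k(z)$. Hence $\Gamma(z)=\Gamma K_k(z)$.

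Take an orthonormal basis $e_1,\ldots,e_k$ of $H_{iR}$, and let $M$ be the Hermitian matrix with entries $\int e_j\bar e_l\,R^2(x^2+R^2)^{-1}dF$. Then $I-M$ is the Gram matrix of the functions $xe_j/(x-iR)$. Multiplication by $x/(x-iR)$ sends $(x-iR)x^j$ to $x^{j+1}$, so

$$\det(I-M)=\frac{\Gamma(0)}{\Gamma(iR)}=\frac{K_k(0)}{K_k(iR)}\ge\frac1{K_k(iR)} .$$

Therefore $\operatorname{tr}M\le-\log\det(I-M)\le\log K_k(iR)$. Complete the $e_j$ to an orthonormal basis of $\mathcal P_k$ by one more element $e_0$. Then $K_k=\sum_{j=0}^k|e_j|^2$, and $e_0$ contributes at most $1$ to the integral. $\square$

The second lemma combines the Wronskian proof of Carleman's criterion with the idea of Jitomirskaya and Last (1999) of matching the degree to a distance from the real axis.

**Lemma 2.** *For real $x$ and $\eta\ge1/C_k$,*

$$\frac1{K_k(x)}\le42\,w_\eta(x),\qquad w_\eta(x)=\int\frac{\eta^2\,dF(y)}{(y-x)^2+\eta^2}.$$

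**Proof.** Put $g(y)=(y-x-i\eta)^{-1}$, $g_j=\int gp_j\,dF$ and $s=\eta\|g\|K_k(x)^{1/2}$. Then $s^2=K_k(x)w_\eta(x)$, so we may assume $s<1$. Multiplying (7) by $g(y)$ and integrating gives

$$b_j\{g_jp_{j-1}(x)-g_{j-1}p_j(x)\}=1+i\eta\int g(y)K_{j-1}(x,y)\,dF(y).$$

For $j\le k$ the right side has modulus at least $1-s$. Divide by $b_j$ and sum over $j$. The inequalities of Cauchy–Schwarz and Bessel give

$$(1-s)\sum_{j\le k}b_j^{-1}\le2s/\eta .$$

The monic orthogonal polynomial of degree $j$ has norm $b_1\cdots b_j\le\|x^j\|=\alpha_{2j}^{1/2}$. By Carleman's inequality,

$$1/\eta\le C_k\le\sum_{j\le k}(b_1\cdots b_j)^{-1/j}\le e\sum_{j\le k}b_j^{-1}.$$

Thus $1-s\le2es$, and $s^{-2}\le(1+2e)^2<42$. $\square$

The third lemma is an $L^2$ counterpart of the classical $L^1$ approximation of Markov and Stieltjes (Simon, 2008, Section 7).

**Lemma 3.** *For every real $u$ there is $q\in\mathcal P_k$ with $\|1_{(-\infty,u]}-q\|^2\le1/K_k(u)$.*

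**Proof.** After a shift, $u=0$. Let $\ell$ be the minimizer in (6). Its zeros are real, since replacing a factor $(1-\zeta x)(1-\bar\zeta x)$ with nonreal $\zeta$ by $(1-x\operatorname{Re}\zeta)^2$ would lower the norm. So $\ell$ is a product of factors of two kinds, $1-rx$ and $1+sx$, with $r,s>0$. Apply repeatedly the identity

$$\frac1{(1-rx)(1+sx)}=\frac r{r+s}\cdot\frac1{1-rx}+\frac s{r+s}\cdot\frac1{1+sx}.$$

This represents $1/\ell$ as a convex combination of reciprocals of subproducts of $\ell$, each with factors of one kind only. Group the terms by kind as $1/\ell=\rho_1+\rho_2$, taking $\rho_2=0$ if $\ell=1$. Then $0\le\rho_1\le1$ for $x\le0$, and $0\le\rho_2\le1$ for $x\ge0$.

The polynomial $q=\ell\rho_2=1-\ell\rho_1$ therefore satisfies $|1_{(-\infty,0]}-q|\le|\ell|$ everywhere, and $\|\ell\|^2=1/K_k(0)$. $\square$

**Proof of Theorem 1.** We need three classical facts about a finite measure $\mu$ with all moments and infinite support (Akhiezer, 1965; see also Berg and Durán, 1995, and Berg et al., 2002).

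1. If $\mu$ is indeterminate, then $K_\infty(i)<\infty$. If it is determinate, then $K_\infty(x)=\infty$ at every real $x$ that is not an atom.
2. If $\mu$ is determinate, the polynomials are dense in $L^2((1+x^2)\mu)$ (M. Riesz).
3. If $\mu$ is indeterminate and the polynomials are dense in $L^2(\mu)$, then $\mu$ is purely atomic.

(a) Lemma 1 with $R=1$ and monotone convergence give $E\{K_\infty(X)/(1+X^2)\}<\infty$. For $1<r<2$, Hölder's inequality yields

$$EK_\infty(X)^{r/2}\le\Big(E\frac{K_\infty(X)}{1+X^2}\Big)^{r/2}\Big(E(1+X^2)^{r/(2-r)}\Big)^{1-r/2}<\infty .$$

Hence $Y_\infty(X)=(p_j(X))_{j\ge1}$ is a centered random element of $\ell^2$ whose norm has a finite $r$th moment. For such elements of a separable Hilbert space, the Marcinkiewicz–Zygmund law states that $|\sum_{i\le n}Y_\infty(X_i)|=o(n^{1/r})$ almost surely (de Acosta, 1981). By (8) the left side equals $n\sup_k\Delta_{n,k}$. It remains to take $r$ close to $2$.

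(b) By facts 2 and 3 and induction, $(1+x^2)^mF$ is determinate for every $m$. This is the known observation that such an $F$ has infinite index of determinacy (Berg and Durán, 1995).

Almost surely, for all large $n$ the sample contains a point $x_*$ that is not an atom of $F$. Fix such a sample and suppose that $D=\sup_k\Delta_{n,k}<\infty$. By (1),

$$\Big|\frac1n\sum_{i\le n}p(X_i)\Big|\le(1+D)\|p\|$$

for all real polynomials $p$. Take $p=q\omega$, where $\omega(x)$ is the product of $x-X_i$ over those $i\le n$ with $X_i\ne x_*$. We get

$$q(x_*)^2\le c\int q^2(1+x^2)^n\,dF$$

with $c$ independent of $q$. By (6), this contradicts fact 1 for the measure $(1+x^2)^nF$.

Finally, $K_k(X)\uparrow\infty$ with positive probability. So $k_n$ can be chosen with $P\{K_{k_n}(X)>n\}$ bounded away from zero, and the last assertion follows from Theorem 2(b). $\square$

**Proof of Theorem 2.** Write $k=k_n$ and $K=K_k$.

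*Sufficiency.* For a Borel set $A$ put $T_A=n^{-1}\sum_iY(X_i)1_A(X_i)$. Bounding the variance and the bias by (8), we have, for all $G\in\mathcal N(F)$,

$$E_G|T_A-\theta(G)|^2\le\frac2n\int_AK\,dF+4F(A^c). \tag{9}$$

Suppose that the right side tends to zero for $A=A_n$, and let $N$ be the number of observations in $A$. Then $N/n\to1$ in probability, uniformly in $G$. Since $|\theta(G)|\le2$, the estimator $(n/N)T_A$, defined arbitrarily if $N=0$, is uniformly consistent. It corresponds to the moments of the subsample lying in $A$.

Under (5), take $A=\{K\le n\}$. Under (4), take $A=\{K\le n^2\}$. In the latter case $nG(A^c)\le2nF(A^c)\to0$, so with probability tending to one no observation is discarded.

*Necessity of (4).* Suppose that $\Delta_{n,k}\to0$ in probability. Let $X_i'$ be an independent copy of the sample and put $\xi_i=Y(X_i)-Y(X_i')$. Let $\sigma_i$ be independent symmetric signs. By symmetry, $n^{-1}|\sum\sigma_i\xi_i|\to0$ in probability.

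Given the $\xi_i$, the variable $|\sum\sigma_i\xi_i|^2$ has mean $S=\sum|\xi_i|^2$ and second moment at most $3S^2$. By the Paley–Zygmund inequality, it is at least $S/2$ with conditional probability at least $1/12$. Therefore $S/n^2\to0$ in probability. It follows that $(Ee^{-|\xi_1|^2/n^2})^n\to1$, and so

$$E\min\{|\xi_1|^2,n^2\}=o(n).$$

The projection of $Y(X_1')$ on any fixed direction has mean $0$ and variance $1$. Given $X_1$, Chebyshev's inequality therefore gives $|\xi_1|\ge|Y(X_1)|-2$ with probability at least $3/4$. On that event $K(X_1)\le9+2|\xi_1|^2$. Hence

$$\tfrac34E\min\{K(X),n^2\}\le9+2E\min\{|\xi_1|^2,n^2\}=o(n).$$

*Necessity of (5).* We use a hypercube argument of the usual kind (cf. Devroye and Györfi, 1985, Chapter 4). Lemma 3 ensures that the perturbations are visible in the first $k$ moments.

If (5) fails, there is $\varepsilon>0$ such that the closed set $B=\{K\ge\varepsilon n\}$ has $F(B)\ge\varepsilon$ for infinitely many $n$. For large such $n$ put $h=1/(\varepsilon n)$ and $m=\lfloor\varepsilon^2n/100\rfloor$. Since $17h(2m+1)<\varepsilon$, we may define

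$$u_i=\min\{u:F(B\cap(-\infty,u])\ge17h(i+1)\},\qquad0\le i\le2m .$$

These points lie in $B$. Atoms in $B$ have mass at most $h$, so the intervals $I_i=(u_{i-1},u_i]$ satisfy $F(I_i)\ge16h$. By Lemma 3,

$$\operatorname{dist}(1_{I_i},\mathcal P_k)\le2\sqrt h\le\tfrac12\|1_{I_i}\| . \tag{10}$$

For $1\le j\le m$ set $J_j=I_{2j-1}\cup I_{2j}$ and

$$\varphi_j=8h\Big(\frac{1_{I_{2j-1}}}{F(I_{2j-1})}-\frac{1_{I_{2j}}}{F(I_{2j})}\Big),\qquad v_j=\int Y\varphi_j\,dF .$$

The $\varphi_j$ have disjoint supports and mean zero, and $|\varphi_j|\le1/2$. By (10), $\operatorname{dist}(\varphi_j,\mathcal P_k)^2\le\|\varphi_j\|^2/2$. Since $|v_j|$ is the norm of the projection of $\varphi_j$ on $\mathcal P_k$,

$$|v_j|^2\ge\tfrac12\|\varphi_j\|^2\ge128h^2/F(J_j). \tag{11}$$

For $\sigma\in\{-1,1\}^m$ let $dG_\sigma=(1+\sum\sigma_j\varphi_j)\,dF$. Then $G_\sigma\in\mathcal N(F)$, $G_\sigma(J_j)=F(J_j)$ and $\theta(G_\sigma)=\sum\sigma_jv_j$.

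Give $\sigma$ the uniform prior. The likelihood factorizes over the sets $J_j$, so the $\sigma_j$ are independent given the sample. The Bayes risk for squared error is thus

$$\sum_{j\le m}|v_j|^2\,E\operatorname{var}(\sigma_j\mid X_1,\ldots,X_n).$$

The conditional variance equals $1$ when $J_j$ contains no observation. At least $m/2$ of the sets $J_j$ have $F(J_j)\le2/m$. By (11), the Bayes risk is at least

$$32(hm)^2(1-2/m)^n,$$

which has a positive limit.

On the other hand, all $\theta(G_\sigma)$ lie in the ball of radius $2$. An estimator satisfying (3), projected on this ball, would have mean squared error tending to zero uniformly in $\sigma$. So no such estimator exists. $\square$

**Proof of Theorem 3.** (a) Let $f$ be the density of the absolutely continuous component. Suppose that $C_{k_n}\ge\delta n$ along a subsequence, where $\delta>0$, and take $\eta=1/(\delta n)$ in Lemma 2. By Fatou's theorem on Poisson integrals, $w_\eta(x)/\eta\to\pi f(x)<\infty$ for Lebesgue almost every $x$. At these points $\liminf K_{k_n}(x)/n>0$ along the subsequence. By Fatou's lemma,

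$$\liminf\frac1n\int_I\min\{K_{k_n},n\}\,dF>0 \tag{12}$$

for every interval $I$ with $\int_If>0$. Thus (5) fails.

(b) Put $L(x)=xQ'(x)$. As all moments are finite, $L(x)\to\infty$. Fix $x_0\ge1$ such that on $[x_0,\infty)$ the function $L$ is nondecreasing, $L\ge3$ and $2xf(x)\le1$. Then

$$f(s)\le f(t)(t/s)^{L(t)},\qquad s\ge t\ge x_0 . \tag{13}$$

Below, $c$ denotes positive constants that depend only on $F$. We first show that

$$\int_{-R}^RK_k\,dF\le cRC_k,\qquad R\ge1,\ k\ge1 . \tag{14}$$

By Lemma 1 it suffices to prove $\log K_k(iR)\le cRC_k$. Bounds of this type at a fixed nonreal point are known for regularly growing weights (Kononova, 2020). We give the Poisson integral argument in full, because we need the dependence on $R$ and on the moments.

The numbers $m_j=\alpha_{2j}^{1/(2j)}$ increase to infinity. Put $r=m_k/2$. Since $K_k$ increases with $k$ and $C_k\ge C_1$, we may assume that $r\ge2x_0$.

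If $t\ge x_0$ and $L(t)\ge2j+2$, then (13) gives $\alpha_{2j}\le t^{2j}(1+2tf(t))\le2t^{2j}$, and so $m_j\le2t$. Consequently,

$$L(t)\le4+2\,\#\{1\le j\le k:m_j\le2t\},\qquad x_0\le t<r .$$

Integration gives $Q\le W$ on $[x_0,r]$, where

$$W(t)=|Q(x_0)|+4\log^+t+2\sum_{j\le k}\log^+(2t/m_j).$$

Let $p\in\mathcal P_k$ have complex coefficients and $\|p\|=1$. For $|t|\le r$ we use $\log|p|^2\le|p|^2f+Q$. For $|t|>r$, note that $\int_{r/2}^r|p|^2dt\le e^{Q(r)}$. Expand $p$ in the Legendre polynomials of $[r/2,r]$. The standard Legendre polynomials satisfy $|P_j(s)|\le(2|s|)^j$ for $|s|\ge1$, so

$$|p(t)|^2\le e^{Q(r)}(k+1)^2(14|t|/r)^{2k},\qquad|t|>r .$$

For these $t$ we have $W(|t|)\ge W(r)+2k\log(|t|/r)$, and hence $\log|p(t)|^2\le W(|t|)+7k$.

The value $\log|p(iR)|^2$ is at most the Poisson integral of $\log|p|^2$. For $R\ge1$ the Poisson kernel is at most $R/\{\pi(1+t^2)\}$. Since $\int_0^\infty t^{-2}\log^+(2t/m_j)\,dt=2/m_j$ and $k/r\le2C_k$, we obtain

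$$\log|p(iR)|^2\le cR\Big(1+\sum_{j\le k}\frac1{m_j}+\frac kr\Big)\le cRC_k .$$

By (6), this proves (14).

If $C_{k_n}=o(n)$, choose $R\to\infty$ so slowly that $RC_{k_n}=o(n)$. By (9) and (14), the moments of the observations in $[-R,R]$ satisfy (3). Together with (a), this proves the first criterion.

Next, (13) gives $P\{|X|>2R_n\}\le2^{1-L(R_n)}/n=o(1/n)$. By (14),

$$E\min\{K_{k_n}(X),n^2\}\le cR_nC_{k_n}+o(n).$$

So $R_nC_{k_n}=o(n)$ implies (4).

Conversely, suppose that $R_nC_{k_n}\ge\delta n$ along a subsequence. For large $n$ in it, write $R=R_n$ and $\eta=R/(\delta n)$, so that $\eta\ge1/C_{k_n}$. By (13), $1/n\le Rf(R)$. Hence

$$f\ge1/(nR)\quad\text{on }[x_0,R]. \tag{15}$$

It follows that $L(R/2)\log2\le Q(R)-Q(R/2)\le\log(nR)$. Since all moments are finite, $R=n^{o(1)}$, and thus $L(R/2)\le2\log n$.

Let $x\in[R/4,R/2]$. The last bound gives $f(y)\le e^2f(x)$ for $y\ge xe^{-1/\log n}$, and $f(y)\le\sqrt nf(x)$ for $y\ge xe^{-1/4}$. Split the integral $w_\eta(x)$ at these two points. Using $\eta/R=1/(\delta n)$ and (15), we get

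$$w_\eta(x)\le c\Big(\eta f(x)+\frac{\eta^2\sqrt n\log n}Rf(x)+\frac{\eta^2}{R^2}\Big)\le c_\delta\,\eta f(x).$$

Lemma 2 now gives $K_{k_n}(x)f(x)\ge\delta n/(42c_\delta R)$, while (15) gives $n^2f(x)\ge n/R$. Therefore, along the subsequence,

$$\liminf\frac1n\int_{R/4}^{R/2}\min\{K_{k_n},n^2\}\,dF>0, \tag{16}$$

and (4) fails.

(c) In this part $F$, $p_j$, $b_j$ and $K_k$ refer to $Z$. The orthonormal polynomials of $X=Z^2$ are $p_{2j}(\sqrt x)$. So Theorem 2, applied to $X$, involves the variable $K_k^*(Z)$, where

$$K_k^*(z)=\sum_{j=0}^kp_{2j}(z)^2=\tfrac12\{K_{2k}(z)+K_{2k}(z,-z)\}.$$

Since $K_k^*\le K_{2k}$ and $C_k\le C_{2k}\le2C_k$, both conditions in (b) are sufficient.

For necessity, fix $t>0$ and let $\|\cdot\|_*$ be the norm of $L^2([-2t,2t],F)$. On this space the kernel $K_{2k}(x,y)$ defines a contraction, being the compression of a projection. Its commutator with multiplication by $x$ thus has norm at most $4t$. By parity, $p_{2k}$ and $p_{2k+1}$ are orthogonal in this space. So, by (7), the norm of the commutator equals $b_{2k+1}\|p_{2k}\|_*\|p_{2k+1}\|_*$.

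Formula (7) also gives $zK_{2k}(z,-z)=b_{2k+1}p_{2k}(z)p_{2k+1}(z)$. By the Cauchy–Schwarz inequality, $\int_t^{2t}|K_{2k}(z,-z)|\,dF\le4$. Hence, for every $N>0$,

$$\int_t^{2t}\min\{K_k^*,N\}\,dF\ge\frac12\int_t^{2t}\min\{K_{2k},N\}\,dF-2 .$$

Combine this with (12) for $I=[1,2]$ and with (16), both applied to the sequence $2k_n$. If $C_{k_n}\ne o(n)$, then (5) fails for $X$. If $R_nC_{k_n}\ne o(n)$, then (4) fails for $X$. $\square$
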